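# Learning MPC without nested ambiguity sets: recursive feasibility and optimal back-off for separable risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) that learns the law of an i.i.d. disturbance on a known compact set, given a robustly invariant terminal set. Coppens and Patrinos proved recursive feasibility when each ambiguity set is contained in the previous one. We replace this assumption by a weaker condition, which is necessary and sufficient over the class of all plants. For separable constraints, such as affine constraints under additive noise, and a known terminal safety margin, we construct a recursively feasible controller that meets the closed-loop average value-at-risk constraint at every time. The risk is taken over data and disturbances together, with no confidence parameter. Suppose the noise entering the constraint has a continuous positive density near its value-at-risk. Then, after $n$ samples, the expected constraint tightening exceeds the ideal one by $(\Gamma+o(1))/n$, where the constant $\Gamma$ is explicit and locally minimax optimal. The excess accumulated over $T$ steps is logarithmic in $T$. For nested schemes with the same guarantee it is at least of order $T^{1/3}$ in the local worst case.

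## I. Introduction

Distributionally robust MPC lets a controller exchange caution for performance as it observes disturbances. Ideally the closed loop satisfies
$$
x(k+1)=f(x(k),u(k),w(k)),\qquad \mathrm{AVaR}_\alpha[\phi(x(k+1))]\le 0,\quad k\ge 0, \tag{1}
$$
where the $w(k)$ are i.i.d. with unknown law $\mu_\star$. The average value-at-risk constraint implies the chance constraint $\mathbb P[\phi(x(k+1))>0]\le\alpha$. Learning moves the constraints of the optimal control problem, so it can destroy feasibility.

Coppens and Patrinos [1, §IV] prevent this by requiring the ambiguity sets to be *nested* in time and the terminal policy to satisfy the constraint for all disturbances. Their sets are confidence regions of level $1-\delta$, with radius of order $n^{-1/2}$ after $n$ samples. Such a region bounds the violation probability by $\alpha+\delta-\alpha\delta$.

We remove nestedness and show that doing so improves what can be guaranteed.

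*(i)* For general nonlinear plants with suitable terminal ingredients, it suffices that the risk assigned to each fixed future time does not increase as that time approaches. This condition is also necessary over the class of all plants (Theorem 5). With a robustly safe terminal policy, changing only the radii of the moment sets in [1] gives violation probability at most $\alpha$ and almost sure convergence of the moments (Corollary 6).

*(ii)* Our main result, Theorem 7, treats separable constraints. The terminal policy need only satisfy the risk constraint with a known margin. The controller is recursively feasible and satisfies (1) at every time. Its expected excess tightening is $O(n^{-1/2})$ for every law that respects the margin, and $(\Gamma+o(1))/n$ under a local density assumption.

*(iii)* No safe rule improves on $\Gamma$ in the local minimax sense. In a local family of laws, a nested rule converges to the ideal tightening for at most one member. If it is safe, it accumulates a worst-case excess of order at least $T^{1/3}$, against $\log T$ for our rule (Theorem 8).

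*(iv)* The rate $1/n$ is lost if the margin, the density assumption or separability is dropped (Proposition 9).

The closest later work is that of Schuurmans and Patrinos [2]. For finitely many disturbance values, they propagate the learner along a scenario tree and absorb a vanishing confidence parameter into the risk level. This gives chance constraint satisfaction and consistency, with confidence regions of width at least $n^{-1/2}$. Corollary 6 carries their idea to continuous disturbances. Ning and You [3] obtain feasibility by testing each update before accepting it. Mark and Liu [4] calibrate the ambiguity offline. Sun et al. [5] prove the unconditional guarantee (1) for a prescribed Gelbrich set; they allow unbounded noise, which we do not. The shifting argument behind Theorem 5 is standard. Inflating uncertainty along the horizon [6], [7] and delaying updates [8] are known in adaptive MPC.

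The risk that remains after subtracting an estimated reserve is studied in finance [9], [10]. Conformal methods [11] control AVaR without a confidence parameter when the auxiliary threshold in its definition is chosen independently of the calibration data [12]. Direct conformal calibration of AVaR can fail even for i.i.d. data [13, Example B.3]. Our construction follows the principle of Berger and Boos [14]: bound a nuisance quantity on a confidence event and pay separately for the failure of that event. To our knowledge, the safe back-off with optimal constant, the resulting controller and the lower bounds are new.

Section II constructs the back-off and Section III extends it over a horizon. Section IV proves the closed-loop results and Section V the lower bounds. Section VI gives a convex implementation.

### A. Notation and preliminaries

We write $\mathbb N_{a:b}=\{a,\dots,b\}$, $w_{a:b}=(w_a,\dots,w_b)$ and $[s]_+=\max\{s,0\}$. Disturbances are measured and lie in a known compact set $\mathcal W$. The probability measures and continuous functions on $\mathcal W$ are $\mathcal P(\mathcal W)$ and $\mathcal C(\mathcal W)$. The maps $f$ and $\phi$ are continuous. Fix $\alpha\in(0,1)$ and let
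$$
\mathrm{AVaR}_\alpha[z]=\inf_{\tau\in\mathbb R}\{\tau+\alpha^{-1}\mathbb E[z-\tau]_+\}.
$$
A superscript indicates the underlying law when needed. This functional is monotone, subadditive and translation equivariant, and the infimum is attained for integrable $z$ [15]. We also use
$$
\mathrm{AVaR}_\alpha[z]\le(\mathbb Ez^2/\alpha)^{1/2},\qquad \mathrm{AVaR}_\alpha[z]\le \mathbb E[z]_+/\alpha .
$$

We need two classical inequalities. If $D_n$ is the uniform distance between a distribution function and its empirical version from $n$ i.i.d. samples, then [16]
$$
\mathbb P[D_n>s]\le 2e^{-2ns^2}. \tag{2}
$$
For any statistic $Y$, laws $P,P'$ and reals $a,a'$, Le Cam's two-point bound [17, Ch. 2] is
$$
\mathbb E_P|Y-a|+\mathbb E_{P'}|Y-a'|\ge|a-a'|\,(1-\mathrm{TV}(P,P')). \tag{3}
$$

## II. Single-stage problems

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$ on $[0,1]$. We seek a small *back-off* $\eta$, computed from $\xi_{1:n}$, such that $\mathrm{AVaR}_\alpha[\xi-\eta]\le0$ under the joint law of $\xi$ and the data.

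### A. Risk of a data-driven back-off

Let $p(s)=\mathbb P[\xi>s]$, and let $q=\min\{s:p(s)\le\alpha\}$ be the value-at-risk. It minimizes the convex function $h(s)=s+\alpha^{-1}\mathbb E[\xi-s]_+$. The ideal back-off is
$$
a=a(\nu)=\mathrm{AVaR}_\alpha[\xi]=h(q)=\int_0^1\min\{1,p(s)/\alpha\}\,ds.
$$
Define
$$
H(d)=h(q+d)-a=\frac1\alpha\int_0^d(\alpha-p(q+s))\,ds\ge0,\qquad \sigma^2=\frac{\operatorname{Var}([\xi-q]_+)}{\alpha^2}.
$$
We call $\nu$ *regular* if it has a continuous positive density $g$ on a neighbourhood of $q$. In that case we set
$$
\Gamma(\nu)=\frac{g(q)\sigma^2}{2\alpha}=\frac{g(q)\operatorname{Var}([\xi-q]_+)}{2\alpha^3}. \tag{4}
$$

**Lemma 1.** *If $\eta$ is bounded and independent of $\xi$, then*
$$
\mathrm{AVaR}_\alpha[\xi-\eta]=\min_{y\in\mathbb R}\mathbb E H(\eta-y)-(\mathbb E\eta-a).
$$

*Proof.* By independence, $\tau+\alpha^{-1}\mathbb E[\xi-\eta-\tau]_+=\mathbb Eh(\eta+\tau)-\mathbb E\eta$. Put $y=q-\tau$ and minimize. ∎

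For regular laws $H$ is locally quadratic. Fluctuations of size $n^{-1/2}$ in $\eta$ therefore require a mean excess of only order $1/n$. The difficulty is to supply this amount while staying safe for irregular laws and finite $n$.

### B. A safe back-off

Let $\hat\nu_n$ be the empirical law of $\xi_{1:n}$, let $\hat p_n$ be its survival function, and put $\hat a_n=a(\hat\nu_n)$. We add to $\hat a_n$ an upper confidence bound on the deterministic number
$$
R_n=\mathrm{AVaR}_\alpha[\xi-\hat a_n].
$$

Fix an integer $N\ge1$, which will be the horizon, and a margin $\Delta\in(0,1]$. Let $n_0$ be the smallest integer $n\ge\max\{16,2N\}$ with $n\alpha^3\Delta^2\ge4\log n$. This inequality then holds for all $n\ge n_0$. For such $n$ put
$$
m=n-N,\qquad e_n=\sqrt{\frac{\log(2n^3)}{m}},\qquad \lambda=n^{-2/3},\qquad \omega=\frac{\log n}{\alpha\sqrt n}.
$$
Let $q_\pm=\min\{s\ge0:\hat p_m(s)\le\alpha\mp e_n\}$, with $q_+=1$ if its defining set is empty. Let $\mathcal J$ consist of the bins $[j\lambda,(j+1)\lambda)$, $j\in\mathbb Z$, that meet $[q_--\omega,q_++\omega]$. Set
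$$
g_-=\frac1\lambda\min_{J\in\mathcal J}\Big[\sqrt{\hat\nu_m(J)}-e_n\Big]_+^2,\qquad
g_+=\frac1\lambda\max_{J\in\mathcal J}\Big(\sqrt{\hat\nu_m(J)}+e_n\Big)^2,
$$
$$
\sigma_+^2=\alpha^{-2}\big(\operatorname{Var}_{\hat\nu_m}([\xi-q_-]_+)+3e_n\big).
$$
With $V_n=U_n=\infty$ when $g_-=0$, define
$$
\begin{aligned}
V_n&=\frac{1-\alpha}{2ng_-}+\frac1\alpha\Big(\frac1{8n^2g_-}+n^{-7/6}+\exp(-ng_-^2\omega^2/2)\Big),\\
U_n&=V_n+\frac{g_+}{2\alpha}\Big(\frac{\sigma_+}{\sqrt n}+\frac{V_n^{1/4}}{(\alpha^2n)^{3/8}}+2\lambda\Big)^2+\frac2{\alpha n^4},\\
\varepsilon_n&=\min\Big\{U_n,\frac1{2\sqrt{\alpha^3n}}\Big\}+\frac4{\alpha n^2}.
\end{aligned} \tag{5}
$$
Here $V_n$ covers the downward bias of $\hat a_n$, and the rest of $U_n$ covers its fluctuations. The offset $\varepsilon_n$ depends only on $\xi_{1:n-N}$, and
$$
0<\varepsilon_n\le(\alpha^3n)^{-1/2}\le\Delta/2. \tag{6}
$$
Given a cap $\bar\eta$, the back-off is
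$$
\eta_n=\min\{\bar\eta,\hat a_n+\varepsilon_n\}\quad(n\ge n_0),\qquad \eta_n=\bar\eta\quad(n<n_0). \tag{7}
$$

**Lemma 2.** *Let $\nu$ be any law on $[0,1]$ and let $\bar\eta\in[a+\Delta,\infty]$.*

*(i) For all $n\ge n_0$, $\mathrm{AVaR}_\alpha[\xi-\eta_n]\le0$.*

*(ii) For all $n\ge n_0$, $0\le\mathbb E\eta_n-a\le(\alpha^3n)^{-1/2}$. Moreover $\eta_n\to a$ almost surely.*

*(iii) If $\nu$ is regular, then $n(\mathbb E\eta_n-a)\to\Gamma(\nu)$. The convergence is uniform over families of such laws whose densities, within a fixed distance of their value-at-risk, are equicontinuous and bounded away from $0$ and $\infty$.*

*Proof.* See Appendix A. ∎

## III. Multi-stage problems

At time $k$ the controller has $n=M+k$ samples: $M$ offline ones, followed by $w(0),\dots,w(k-1)$. All samples and disturbances are i.i.d. with law $\mu_\star$. Subscripts denote predicted quantities.

### A. Risk tubes

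Let $\mathcal Z_\phi\subseteq\mathcal C(\mathcal W)$ be the set of all functions $\phi(f(x,u,\cdot))$.

**Definition 3.** A *risk tube* is a family of maps $\rho_{t|k}:\mathcal Z_\phi\to\mathbb R$, $t\in\mathbb N_{1:N}$, determined by the data at time $k$. It is *shift consistent* if, for every realization of the data,
$$
\rho_{t-1|k+1}[z]\le\rho_{t|k}[z]\qquad\forall z\in\mathcal Z_\phi,\ t\in\mathbb N_{2:N},\ k\ge0. \tag{8}
$$

Both sides of (8) refer to the same absolute time. No order is imposed between $\rho_{1|k}$ and $\rho_{1|k+1}$. Nonempty ambiguity sets $\mathcal A_{t|k}\subseteq\mathcal P(\mathcal W)$ induce the tube
$$
\rho_{t|k}[z]=\sup_{\mu\in\mathcal A_{t|k}}\mathrm{AVaR}^\mu_\alpha[z]. \tag{9}
$$

Given a class $\Pi$ of causal policies and a terminal set $\mathcal X_N$, problem $\mathrm P_k(x)$ minimizes a cost over $\pi\in\Pi$, subject to
$$
\begin{aligned}
&x_0=x,\quad x_{t+1}=f(x_t,\pi_t(w_{0:t-1}),w_t),&&t\in\mathbb N_{0:N-1},&&\text{(10a)}\\
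&\rho_{t|k}[\phi(x_t(w_{0:t-2},\cdot))]\le0\quad\forall w_{0:t-2}\in\mathcal W^{t-1},&&t\in\mathbb N_{1:N},&&\text{(10b)}\\
&x_N\in\mathcal X_N\quad\forall w_{0:N-1}\in\mathcal W^N.&&&&\text{(10c)}
\end{aligned}
$$
The cost plays no role below. Treating the past robustly and the latest disturbance stochastically is customary [18]. In [1] it is done through the product constraint
$$
\sup\big\{\mathrm{AVaR}_\alpha^{\mu'\times\mu}[\phi(x_t)]:\mu'\in\mathcal P(\mathcal W^{t-1}),\ \mu\in\mathcal A_{t|k}\big\}\le0. \tag{11}
$$
Taking Dirac measures $\mu'$ shows that (11) implies (10b) for the tube (9). Unlike [1], we also constrain stage $t=N$. For (9) and (11) this is redundant if $\phi\le0$ on $\mathcal X_N$; otherwise the shifting argument needs it.

### B. Moment-based tubes

Let $\mathcal W$ be the Euclidean ball of radius $r$ in $\mathbb R^{n_w}$ and let $M\ge1$. Put $\bar w=(w,1)$ and $S(\mu)=\mathbb E_\mu[\bar w\bar w^\top]$, with empirical version $\hat S_n$. Let $\|S\|_R=\|RSR\|_2$, where $R=\operatorname{diag}(I,r/4)$, and let $\Lambda=(1+\sqrt2)r^2/2$. By [1, §II-B and App. A], we have $\|S(\mu)-S(\mu')\|_R\le\Lambda$ for all $\mu,\mu'\in\mathcal P(\mathcal W)$, and for $\delta\in(0,1)$,
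$$
\mathbb P\Big[\|\hat S_n-S(\mu_\star)\|_R>\Lambda\sqrt{2\log(2(n_w+1)/\delta)/n}\Big]\le\delta. \tag{12}
$$
Define $\beta_n=\sqrt{2\log(2(n_w+1)n/\alpha)/n}+\alpha/n$ and
$$
\mathcal A_{t|k}=\Big\{\mu\in\mathcal P(\mathcal W):\|S(\mu)-\hat S_n\|_R\le\Lambda\Big(\beta_{n+t-1}+\sum_{j=n+1}^{n+t-1}\frac1j\Big)\Big\}. \tag{13}
$$

### C. Separable constraints

We call the constraint *separable* if
$$
\phi(f(x,u,w))=\phi_0(x,u)+\xi(w),\qquad \xi:\mathcal W\to[0,1].
$$
After a positive rescaling of $\phi$, this covers every affine $\phi$ with $f(x,u,w)=f_0(x,u)+Ew$, for arbitrary continuous $f_0$. Let $\nu$ be the law of $\xi(w)$ under $\mu_\star$, and let $\xi_{1:n}$ be the values of $\xi$ at the samples. Regarding (7) as a function of its data, set
$$
\eta_{t|k}=\eta_{n+t-1}(\xi_1,\dots,\xi_n,\underbrace{1,\dots,1}_{t-1}),\qquad
\rho_{t|k}[c+\xi]=c+\eta_{t|k}\quad(c\in\mathbb R). \tag{14}
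$$
Thus samples that have not yet arrived are given their worst value.

**Lemma 4.** *The sets (13) satisfy $\mathcal A_{t-1|k+1}\subseteq\mathcal A_{t|k}$. The tube they induce and the tube (14) are shift consistent.*

*Proof.* From $\mathcal A_{t|k}$ to $\mathcal A_{t-1|k+1}$, the centre moves by at most $\Lambda/(n+1)$ and the radius decreases by exactly that amount.

In (14), both $\eta_{t|k}$ and $\eta_{t-1|k+1}$ use the sample size $j=n+t-1$. If $j<n_0$, both equal $\bar\eta$. Otherwise they have the same offset $\varepsilon_j$, because $j-N\le n$. The second is obtained from the first by replacing one entry $1$ by $\xi_{n+1}\le1$, which cannot increase $\hat a_j$. ∎

## IV. Recursive feasibility

The problem is *recursively feasible* if, whenever $\pi$ is feasible for $\mathrm P_k(x)$, problem $\mathrm P_{k+1}(f(x,\pi_0,w(k)))$ is feasible for every $w(k)\in\mathcal W$. This is required for all $k$, $x$ and data. We use the following assumptions on a terminal policy $\pi_f$.

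- **(B1)** $f(x,\pi_f(x),w)\in\mathcal X_N$ for all $x\in\mathcal X_N$ and $w\in\mathcal W$.
- **(B2)** For each feasible $\pi$ and each fixed $w_0\in\mathcal W$, the shifted policy $\pi^+=(\pi_1(w_0),\dots,\pi_{N-1}(w_0,\cdot),\pi_f(x_N(w_0,\cdot)))$ belongs to $\Pi$.
- **(B3)** $\rho_{N|k}[\phi(f(x,\pi_f(x),\cdot))]\le0$ for all $x\in\mathcal X_N$, all $k$ and all data.

The first two are as in [1]. For tubes of the form (9), the third follows from the robust condition used there:

- **(B3′)** $\phi(f(x,\pi_f(x),w))\le0$ for all $x\in\mathcal X_N$ and $w\in\mathcal W$.

**Theorem 5.**

*(i) Under (B1)–(B3), every shift consistent tube makes (10) recursively feasible.*

*(ii) Under (B1), (B2) and (B3′), the problem with (11) in place of (10b) is recursively feasible if $\mathcal A_{t-1|k+1}\subseteq\mathcal A_{t|k}$ always holds.*

*(iii) Suppose a tube of the form (9) violates the inequality in (8) for some data, some $t,k$ and some $z\in\mathcal C(\mathcal W)$. Then there is a plant satisfying (B1), (B2) and (B3′) for which (10) is not recursively feasible.*

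The theorem of [1] is the case of (ii) in which $\mathcal A_{t|k}$ does not depend on $t$.

*Proof.* Let $\pi$ be feasible for $\mathrm P_k(x)$ and fix $w_0=w(k)$. By (B2), $\pi^+\in\Pi$. Its predicted states are $x_t^+(w_{1:t})=x_{t+1}(w_0,w_{1:t})$ for $t\le N-1$, and $x_N^+=f(x_N,\pi_f(x_N),w_N)$. The terminal constraint follows from (B1).

(i) For $t\le N-1$, fix $w_{1:t-1}$ and put $z=\phi(x_{t+1}(w_0,w_{1:t-1},\cdot))\in\mathcal Z_\phi$. Then $\rho_{t|k+1}[z]\le\rho_{t+1|k}[z]\le0$, which is the new constraint at stage $t$. Stage $N$ follows from $x_N\in\mathcal X_N$ and (B3).

(ii) For $t\le N-1$, take $\mu'\in\mathcal P(\mathcal W^{t-1})$ and $\mu\in\mathcal A_{t|k+1}\subseteq\mathcal A_{t+1|k}$. Then
$$
\mathrm{AVaR}_\alpha^{\mu'\times\mu}[\phi(x_t^+)]=\mathrm{AVaR}_\alpha^{\delta_{w_0}\times\mu'\times\mu}[\phi(x_{t+1})]\le0.
$$
Stage $N$ follows from (B3′).

(iii) After adding a constant to $z$, we have $\rho_{t|k}[z]=0<\rho_{t-1|k+1}[z]$. Take the state $x=(s,y)\in\mathbb R^2$ and
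$$
f(x,u,w)=\big(s-1,\ [1-|s-1|]_+z(w)\big),\qquad\phi(x)=y,\qquad\mathcal X_N=\{s\le0\},
$$
with $\Pi=\{0\}$ and $\pi_f=0$. Assumptions (B1), (B2) and (B3′) hold. From $(t,0)$ we get $\phi(x_t)=z(w_{t-1})$, $\phi(x_i)=0$ for $i\ne t$, and $x_N\in\mathcal X_N$. So this state is feasible at time $k$. Its successor $(t-1,0)$ violates the constraint of stage $t-1$ at time $k+1$. ∎

In what follows, a *closed loop* starts from a state for which $\mathrm P_0$ is almost surely feasible. At each time it applies the first input of any feasible policy, selected measurably from the available data.

**Corollary 6.** *Let $\mathcal W$ be a Euclidean ball, let $M\ge1$, and assume (B1), (B2) and (B3′). Use the sets (13) in either (10b) or (11). Then the problem is recursively feasible, and for every $\mu_\star$ every closed loop satisfies*
$$
\mathbb P[\phi(x(k+1))>0]\le\alpha\qquad\forall k\ge0.
$$
*Moreover, $\sup_{\mu\in\mathcal A_{t|k}}\|S(\mu)-S(\mu_\star)\|_R\to0$ almost surely for each $t$.*

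*Proof.* Recursive feasibility follows from Lemma 4 and Theorem 5. Convergence follows from the strong law of large numbers, since the radii vanish.

Put $\delta=\alpha/n$. By (12), with probability at least $1-\delta$, the set $\mathcal A_{1|k}$ contains $(1-\delta)\mu_\star+\delta\mu'$ for every $\mu'\in\mathcal P(\mathcal W)$. Consider this event and let $O=\{w:\phi(f(x(k),u(k),w))>0\}$. If $O$ is nonempty, choose $\mu'$ to be a point mass in $O$. The first-stage constraint gives $(1-\delta)\mu_\star(O)+\delta\le\alpha$, and this also holds if $O$ is empty. As $w(k)$ is independent of the data, the violation probability is at most $\delta+(1-\delta)\frac{\alpha-\delta}{1-\delta}=\alpha$. ∎

We can now prove the main result.

**Theorem 7.** *Let the constraint be separable, assume (B1) and (B2), and let $\bar\eta\in\mathbb R$ satisfy*
$$
\phi_0(x,\pi_f(x))+\bar\eta\le0\qquad\forall x\in\mathcal X_N. \tag{15}
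$$
*Then (10) with the tube (14) is recursively feasible. For every $\mu_\star$ with $a(\nu)\le\bar\eta-\Delta$, the following hold, where $n=M+k$.*

*(i) Every closed loop satisfies $\mathrm{AVaR}_\alpha[\phi(x(k+1))]\le0$ for all $k\ge0$.*

*(ii) For each $t$, $\eta_{t|k}\to a(\nu)$ almost surely, and for $n\ge n_0$,*
$$
0\le\mathbb E\eta_{t|k}-a(\nu)\le\frac1{\sqrt{\alpha^3n}}+\frac{t-1}{\alpha n}.
$$

*(iii) If $\nu$ is regular, then*
$$
\mathbb E\eta_{1|k}-a(\nu)=\frac{\Gamma(\nu)+o(1)}n,\qquad
\mathbb E\eta_{t|k}-a(\nu)\le\frac{\Gamma(\nu)+(t-1)/\alpha+o(1)}n.
$$

*Finally, if $\bar\eta\ge1$, then $\mathbb P[\phi(x(k+1))>0]\le\alpha$ for all $k$ and every $\mu_\star$, with no margin assumption.*

*Proof.* Since $\eta_{N|k}\le\bar\eta$, condition (15) implies (B3). Lemma 4 and Theorem 5(i) give recursive feasibility. Along every closed loop, the first-stage constraint yields
$$
\phi(x(k+1))=\phi_0(x(k),u(k))+\xi_{n+1}\le\xi_{n+1}-\eta_n(\xi_{1:n}). \tag{16}
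$$
The right side does not involve the state, so the dependence of $x(k)$ on the data has no effect. Claim (i) follows from monotonicity of AVaR and Lemma 2(i) when $n\ge n_0$. For $n<n_0$ it follows from $a(\nu)\le\bar\eta$.

Raising one of $j$ samples within $[0,1]$ raises $\hat a_j$ by at most $1/(\alpha j)$. The padding in (14) does not affect the offset. Hence
$$
0\le\eta_{t|k}-\eta_{n+t-1}(\xi_{1:n+t-1})\le\frac{t-1}{\alpha n},
$$
and (ii) and (iii) follow from Lemma 2.

Let $\bar\eta\ge1$. For $n<n_0$, (16) excludes a violation. For $n\ge n_0$, a violation requires $\xi_{n+1}>\hat a_n+\varepsilon_n$. By Lemma 2(i) with an infinite cap, this has probability at most $\alpha$. ∎

**Remark.** If $\max\xi=1$, then (B3′) is condition (15) with $\bar\eta=1$. Theorem 7 also permits $\bar\eta<1$, so the terminal policy may violate the state constraint with positive probability.

**Remark.** Guarantee (i) is unconditional, as in (1); it is not a statement conditional on the observed data. The rate $1/n$ concerns the mean of the back-off. We also have $\mathbb E(\eta_{t|k}-a)^2=O(1/n)$, by (6) and (19) below. By Taylor's formula, any performance index with a Lipschitz gradient in the back-offs is then within $O(1/n)$ of its ideal value in expectation, for regular $\nu$. We make no claim about stability, and the lower-order terms in (5) have not been tuned.

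## V. Lower bounds

Consider the plant $x^+=x+u+w$ with $\mathcal W=[0,1]$ and $\phi(x)=x$. Any causal controller gives $x(k+1)=w(k)-\eta$, where $\eta=-x(k)-u(k)$ is a function of the data. A *rule* is a sequence of bounded measurable functions $\eta_n(\xi_{1:n})$. It is *safe* for $\nu$ if $\mathrm{AVaR}_\alpha[\xi-\eta_n]\le0$ for all $n$. Its excess is
$$
b_n(\nu)=\mathbb E\eta_n-a(\nu),
$$
which is nonnegative for safe rules by Lemma 1. A rule is *nested* if $\eta_{n+1}\le\eta_n$ almost surely.

For this plant, an MPC with nested ambiguity sets $\mathcal A_n$ has the first-stage constraint $x+u\le-\eta_n$, where $\eta_n=\sup_{\mu\in\mathcal A_n}\mathrm{AVaR}^\mu_\alpha[w]$ is a nested rule. With $\mathcal X_N=\mathbb R$ and affine policies, equality is feasible. The rule must therefore be safe if (1) is to hold for all feasible policies.

Fix a regular law $\nu$ and define a family through it by
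$$
d\nu_\theta=(1+\theta\chi)\,d\nu,\qquad\chi(s)=\alpha^{-1}\big([s-q]_+-\mathbb E_\nu[\xi-q]_+\big),\qquad|\theta|\le\theta_0\le\alpha/2.
$$

**Theorem 8.** *For every sufficiently small $\theta_0>0$ the following hold.*

*(i) Every rule that is safe for all $\nu_\theta$ satisfies*
$$
\liminf_{n\to\infty}\ n\sup_{|\theta|\le\theta_0}b_n(\nu_\theta)\ge\Gamma(\nu).
$$

*(ii) A nested rule, safe or not, converges in probability to $a(\nu_\theta)$ under $\nu_\theta$ for at most one $\theta$.*

*(iii) There are $c,T_0>0$, depending only on $\nu$, $\alpha$ and $\theta_0$, such that for $T\ge T_0$ every nested rule that is safe for all $\nu_\theta$ up to $n=T$ satisfies*
$$
\sup_{|\theta|\le\theta_0}\sum_{n=1}^Tb_n(\nu_\theta)\ge cT^{1/3}.
$$
*The rule may depend on $T$.*

If $a(\nu)<\bar\eta-\Delta<\infty$, the uniformity in Lemma 2(iii) shows that (7) attains the bound in (i) as $\theta_0\to0$. For small $\theta_0$ it converges for every $\theta$, and its sums in (iii) equal $(\Gamma(\nu_\theta)+o(1))\log T$.

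*Proof.* A subscript $\theta$ refers to $\nu_\theta$. Since $p_\theta\to p$ uniformly and $\nu$ is regular, $q_\theta\to q$ as $\theta\to0$. We have $h_\theta=h+\theta\psi$, where $\psi(s)=\alpha^{-1}\mathbb E_\nu[\chi(\xi)[\xi-s]_+]$ is continuous and $\psi(q)=\sigma^2>0$. Comparing minimizers gives, for $\theta<\theta'$,
$$
\psi(q_{\theta'})\le\frac{a_{\theta'}-a_\theta}{\theta'-\theta}\le\psi(q_\theta).
$$
Thus $a_\theta$ has derivative $\sigma^2$ at zero. For small $\theta_0$, all its difference quotients are at least $\sigma^2/2$.

Fix $0<\kappa<g(q)/\alpha$. For small $d_0>0$ and $\theta_0$, we have $H_\theta''\ge\kappa$ on $[-d_0,d_0]$. Convexity then gives
$$
H_\theta(d)\ge\tfrac\kappa2|d|\min\{|d|,d_0\}\qquad\forall d\in\mathbb R.
$$
Suppose $\eta_n$ is safe for $\nu_\theta$ and $b=b_n(\nu_\theta)\le1$. By Lemma 1, some $y$ satisfies $\mathbb E_\theta H_\theta(\eta_n-y)\le b$. Let $\tilde\eta$ be the projection of $\eta_n$ onto $[y-d_0,y+d_0]$. With $C$ denoting constants that depend only on $\kappa$ and $d_0$,
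$$
\operatorname{Var}_\theta\tilde\eta\le2b/\kappa,\qquad \mathbb E_\theta|\eta_n-\tilde\eta|+\mathbb P_\theta[\eta_n\ne\tilde\eta]\le Cb.
$$
Hence $|\mathbb E_\theta\tilde\eta-a_\theta|\le Cb$ and $\mathbb E_\theta(\tilde\eta-a_\theta)^2\le2b/\kappa+Cb^2$. For every $K>0$ we obtain
$$
\mathbb E_\theta|\eta_n-a_\theta|\le C\sqrt b, \tag{17}
$$
$$
\mathbb E_\theta\min\{n(\eta_n-a_\theta)^2,K\}\le2nb/\kappa+C(nb^2+Kb). \tag{18}
$$

(i) The family is differentiable in quadratic mean at zero, with score $\chi$ and Fisher information $\sigma^2$. The information bound for estimating $a_\theta$ is therefore $\sigma^4/\sigma^2=\sigma^2$. The local asymptotic minimax theorem [19, Thm. 8.11] gives, for any estimator sequence and standard normal $Z$,
$$
\liminf_n\sup_{|\theta|\le\theta_0}\mathbb E_\theta\min\{n(\eta_n-a_\theta)^2,K\}\ge\mathbb E\min\{\sigma^2Z^2,K\}.
$$
Suppose the limit inferior in (i) is a finite number $\ell$. Apply (18) along a subsequence that attains it, and then let $K\to\infty$. This gives $\ell\ge\kappa\sigma^2/2$. Now let $\kappa\uparrow g(q)/\alpha$. This may require smaller neighbourhoods of zero, which can only decrease the supremum.

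(ii) Suppose convergence holds for two values $\theta<\theta'$. Under $\nu_{\theta'}$, monotonicity forces $\eta_n\ge a_{\theta'}$ almost surely for each $n$. The two laws of $\xi_{1:n}$ are equivalent. So $\eta_n\ge a_{\theta'}>a_\theta$ almost surely under $\nu_\theta$ as well, a contradiction.

(iii) Put $n=\lceil T^{2/3}\rceil$ and $\theta_1=1/(2\sigma\sqrt n)$. For large $T$ we have $\theta_1\le\theta_0$. Let $sT^{1/3}$ be the larger of the two sums for $\theta\in\{0,\theta_1\}$. We may assume $s\le1$. For both values of $\theta$ the sequence $b_j$ is nonnegative and nonincreasing, so $b_n\le sT^{-1/3}$ and $b_T\le sT^{-2/3}$. Nestedness and (17) give
$$
\mathbb E_\theta|\eta_n-a_\theta|\le\mathbb E_\theta[\eta_n-\eta_T]+\mathbb E_\theta|\eta_T-a_\theta|\le(s+C\sqrt s)\,T^{-1/3}.
$$
The Kullback–Leibler divergence of $\nu_{\theta_1}^n$ from $\nu^n$ is at most $n\theta_1^2\sigma^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Then (3) gives
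$$
2(s+C\sqrt s)\,T^{-1/3}\ge\frac{\sigma^2\theta_1}4=\frac\sigma{8\sqrt n}.
$$
Since $n\le2T^{2/3}$, this bounds $s$ below by a positive constant. ∎

The three structural assumptions behind the rate $1/n$ are each needed.

**Proposition 9.**

*(a) Margin. If a rule is capped by $\bar\eta=a(\nu)$ and is safe for $\nu$, then $\eta_n=\bar\eta$ almost surely under every $\nu_\theta$.*

*(b) Regularity. A rule that is safe for all Bernoulli laws with parameter in $[\alpha/4,\alpha/2]$ has worst-case excess at least $c/\sqrt n$ over these laws, for some $c=c(\alpha)>0$.*

*(c) Separability. Let $x^+=x+u+w$ and $\phi(x)=x^2-16$. Let $w=\theta+w^\circ$, where $|\theta|\le1$ and $w^\circ$ has density $\cos^2(\pi s/2)$ on $[-1,1]$. Let $I_n$ be a nonempty closed interval whose endpoints are bounded measurable functions of $n$ samples. Suppose that, for every $\theta$, every data-dependent choice $x+u\in I_n$ gives $\mathrm{AVaR}_\alpha[\phi(x^+)]\le0$. Then, for some $\theta$, the expected length of $I_n$ is at least $c/\sqrt n$ below the length of the admissible interval for known $\theta$, where $c>0$ is an absolute constant.*

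*Proof.* See Appendix B. ∎

## VI. Affine disturbance feedback

Let $f(x,u,w)=Ax+Bu+Ew$ and $\phi(x)=c^\top x+\gamma$, with $E^\top c\ne0$. Let $\mathcal W$ be the ball of radius $r$. Scale $\phi$ so that $2r\|E^\top c\|_2=1$, and take $\xi(w)=c^\top Ew+1/2$.

For affine disturbance feedback [20], the predicted states are $x_t=\bar x_t+\sum_{i<t}\Phi_{t,i}w_i$. Here $\bar x_t$ and $\Phi_{t,i}$ are affine in the policy parameters, and $\Phi_{t,t-1}=E$. Assumption (B2) holds for any affine $\pi_f$. Maximizing over the past disturbances shows that (10b) with the tube (14) is equivalent to
$$
c^\top\bar x_t+\gamma-\tfrac12+r\sum_{i=0}^{t-2}\|\Phi_{t,i}^\top c\|_2+\eta_{t|k}\le0,\qquad t\in\mathbb N_{1:N}.
$$
If $\mathcal X_N$ is polyhedral, each of its inequalities becomes a second-order cone constraint in the same way. These reformulations are exact, so Theorem 7 applies to the program that is solved. Learning changes only the $N$ scalars $\eta_{t|k}$, and the size of the constraint system does not depend on the sample count. Several affine constraints can be handled with one tube each, and the guarantees then hold for each constraint individually.

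## Appendix

### A. Proof of Lemma 2

Throughout, $n\ge n_0$ and $D_n=\sup_s|\hat p_n(s)-p(s)|$.

*Step 1: the plug-in estimator.* We have $|\hat a_n-a|\le\alpha^{-1}\int_0^1|\hat p_n-p|\,ds\le D_n/\alpha$. Minkowski's inequality and subadditivity of AVaR give
$$
\|\hat a_n-a\|_{L^2}\le\frac1{2\alpha\sqrt n},\qquad R_n\le\mathrm{AVaR}_\alpha[a-\hat a_n]\le\frac1{2\sqrt{\alpha^3n}}. \tag{19}
$$
Write $\hat a_n-a=L_n-r_n$, where
$$
L_n=\frac1{\alpha n}\sum_{i=1}^n\big([\xi_i-q]_+-\mathbb E[\xi-q]_+\big),\qquad
r_n=\frac1\alpha\int_0^q[\alpha-\hat p_n]_+\,ds+\frac1\alpha\int_q^1[\hat p_n-\alpha]_+\,ds.
$$
Then $\mathbb EL_n=0$, $\mathbb EL_n^2=\sigma^2/n$ and $0\le r_n\le D_n/\alpha$. Taking $y=a$ in Lemma 1 gives
$$
R_n\le\mathbb Er_n+\mathbb EH(\hat a_n-a). \tag{20}
$$

For $v\in[0,1]$, let $nY$ be binomial with parameters $(n,v)$ and put $G_n(v)=\mathbb E[Y-\alpha]_+-[v-\alpha]_+$. This equals $\mathbb E[Y-\alpha]_+$ for $v\le\alpha$ and $\mathbb E[\alpha-Y]_+$ for $v\ge\alpha$. Hence $G_n$ increases on $[0,\alpha]$, decreases on $[\alpha,1]$, and
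$$
\mathbb Er_n=\frac1\alpha\int_0^1G_n(p(s))\,ds,\qquad 0\le G_n(v)\le\min\Big\{\frac1{4\sqrt n},\ e^{-2n(v-\alpha)^2}\Big\}. \tag{21}
$$
The first upper bound uses $G_n(\alpha)=\frac12\mathbb E|Y-\alpha|$, and the second is Hoeffding's inequality.

Each binomial probability integrates to $1/(n+1)$ over $v\in[0,1]$. The trapezoidal rule for $[\,\cdot-\alpha]_+$ with step $1/n$ has an error $\iota\in[0,1/(8n^2)]$, arising only from the cell that contains $\alpha$. Therefore
$$
\int_0^1G_n\,dv=\frac1{n+1}\sum_{j=0}^n\Big[\frac jn-\alpha\Big]_+-\frac{(1-\alpha)^2}2=\frac{\alpha(1-\alpha)/2+n\iota}{n+1}\le\frac{\alpha(1-\alpha)}{2n}+\frac1{8n^2}. \tag{22}
$$

*Step 2: a confidence event.* Let $\mathcal G$ be the event that $D_m\le e_n$ and that $|\sqrt{\hat\nu_m(J)}-\sqrt{\nu(J)}|\le e_n$ for every bin $J$. The Bernoulli divergence satisfies $\mathrm{KL}(v'\|v)\ge(\sqrt{v'}-\sqrt v)^2$. By Chernoff's bound, each bin condition fails with probability at most $2\exp(-me_n^2)=n^{-3}$. At most $n^{2/3}+1$ bins meet $[0,1]$. Together with (2), this gives
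$$
\mathbb P[\mathcal G^c]\le(n^{2/3}+2)n^{-3}\le n^{-2}.
$$

On $\mathcal G$ we have $q_-\le q\le q_+$. Since $p(q)\le\alpha\le p(q-)$, the number $|p(q+d)-\alpha|$ lies between the $\nu$-measures of the open and closed intervals with endpoints $q$ and $q+d$. Every bin in $\mathcal J$ has measure between $\lambda g_-$ and $\lambda g_+$. Counting bins gives
$$
g_-(|d|-2\lambda)\le|p(q+d)-\alpha|\le g_+(|d|+2\lambda),\qquad|d|\le\omega. \tag{23}
$$

We also have $\sigma\le\sigma_+$ on $\mathcal G$. Indeed, $[\xi-q]_+$ is a 1-Lipschitz function of $[\xi-q_-]_+$, so its variance under $\nu$ is no larger. The first two moments of $[\xi-q_-]_+$ are $\int_{q_-}^1p(s)\,ds$ and $\int_{q_-}^12(s-q_-)p(s)\,ds$. Replacing $p$ by $\hat p_m$ changes each by at most $e_n$, and so changes the variance by at most $3e_n$.

*Step 3: $R_n\le U_n$ on $\mathcal G$.* Fix an outcome in $\mathcal G$ with $g_->0$. We treat $g_\pm$ and $\sigma_+$ as numbers for which (23) and $\sigma\le\sigma_+$ hold. The expectations below are unconditional and depend only on $\nu$ and $n$, so no independence between $\varepsilon_n$ and $\hat a_n$ is needed.

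Since $n\ge16$, we have $\omega\ge4\lambda$. Split the integral in (21) into three regions.

- The region $|s-q|\le2\lambda$ contributes at most $\lambda/\sqrt n=n^{-7/6}$.
- The region $2\lambda<|s-q|\le\omega$ contributes at most $g_-^{-1}\int_0^1G_n\,dv$, by (23) and the monotonicity of $G_n$ on each side of $\alpha$.
- In the remaining region $|p(s)-\alpha|\ge g_-\omega/2$, so it contributes at most $\exp(-ng_-^2\omega^2/2)$.

With (22), this proves $\mathbb Er_n\le V_n$.

By (23), $H(d)\le g_+(|d|+2\lambda)^2/(2\alpha)$ for $|d|\le\omega$. Also $H(d)\le1/\alpha$ for $|d|\le1$. By (2),
$$
\mathbb P[|\hat a_n-a|>\omega]\le2\exp(-2\log^2n)\le2n^{-4}.
$$
Consequently
$$
\mathbb EH(\hat a_n-a)\le\frac{g_+}{2\alpha}\Big(\frac{\sigma_+}{\sqrt n}+\|r_n\|_{L^2}+2\lambda\Big)^2+\frac2{\alpha n^4}.
$$
Integrating (2) gives $\mathbb ED_n^3\le6\int_0^\infty s^2e^{-2ns^2}ds\le n^{-3/2}$. By the Cauchy–Schwarz inequality,
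$$
\|r_n\|_{L^2}^4\le\mathbb Er_n\,\mathbb Er_n^3\le V_n(\alpha^2n)^{-3/2}.
$$
Substituting these bounds in (20) gives $R_n\le U_n$.

*Step 4: safety.* Let $\mathcal B=\mathcal G^c\cup\{L_n>\Delta/2\}$. Hoeffding's inequality gives $\mathbb P[L_n>\Delta/2]\le\exp(-n\alpha^2\Delta^2/2)\le n^{-2}$, so $\mathbb P[\mathcal B]\le2n^{-2}$.

Outside $\mathcal B$, (6) gives $\hat a_n+\varepsilon_n\le a+\Delta\le\bar\eta$, so the cap is inactive. There, Step 3 and (19) give
$$
\eta_n\ge\eta':=\hat a_n+R_n+\frac4{\alpha n^2}.
$$
Everywhere, $\eta'\le2$ and $\eta_n\ge0$. Thus $\xi-\eta_n\le\xi-\eta'+2\cdot\mathbf 1_{\mathcal B}$, and
$$
\mathrm{AVaR}_\alpha[\xi-\eta_n]\le-\frac4{\alpha n^2}+\frac{2\,\mathbb P[\mathcal B]}\alpha\le0.
$$
This proves (i). The lower bound in (ii) follows from Lemma 1, and the upper bound from $\mathbb E\hat a_n\le a$ and (6). Almost sure convergence follows from $D_n\to0$ and (6).

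*Step 5: the constant.* Let $\nu$ be regular. On $\mathcal G$ and for large $n$, the points $q_\pm$ lie between the quantiles of $\nu$ at the tail levels $\alpha+2e_n$ and $\alpha-2e_n$. Thus $q_\pm\to q$ and $\sigma_+\to\sigma$. Since $\omega\to0$ and $e_n^2/\lambda\to0$, we also have $g_\pm\to g(q)$. All these limits are uniform over outcomes in $\mathcal G$.

It follows from (5) that $nV_n\to(1-\alpha)/(2g(q))$ and $n(U_n-V_n)\to\Gamma(\nu)$, uniformly on $\mathcal G$. The complement of $\mathcal G$ contributes at most $n^{-2}$ to $\mathbb E\varepsilon_n$. Hence
$$
n\,\mathbb E\varepsilon_n\to\frac{1-\alpha}{2g(q)}+\Gamma(\nu).
$$
In (21), the integral outside any fixed neighbourhood of $q$ is exponentially small. Inside it, substitute $v=p(s)$ and use the equality in (22). Shrinking the neighbourhood gives
$$
n\,\mathbb Er_n\to\frac{1-\alpha}{2g(q)}.
$$
The cap changes the mean by at most $2\,\mathbb P[\mathcal B]=O(n^{-2})$. Therefore
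$$
n(\mathbb E\eta_n-a)=n\,\mathbb E\varepsilon_n-n\,\mathbb Er_n+o(1)\to\Gamma(\nu).
$$
The errors depend on $\nu$ only through the radius of the neighbourhood on which $g$ is given, its upper and lower bounds there, and its modulus of continuity. This gives the stated uniformity. ∎

### B. Proof of Proposition 9

(a) Safety gives $\mathbb E\eta_n\ge a(\nu)=\bar\eta$, while $\eta_n\le\bar\eta$. So $\eta_n=\bar\eta$ almost surely under $\nu^n$, and hence under every equivalent law.

(b) For parameter $v\in[\alpha/4,\alpha/2]$ we have $q=0$, $a=v/\alpha$ and $H(d)\ge\kappa|d|$, where $\kappa=\min\{1/2,1/\alpha-1\}$. By Lemma 1, some $y$ satisfies $\mathbb E|\eta_n-y|\le b_n/\kappa$. Hence
$$
\mathbb E|\eta_n-a|\le\mathbb E|\eta_n-y|+|y-\mathbb E\eta_n|+b_n\le(1+2/\kappa)\,b_n.
$$
Take two parameters whose distance is a sufficiently small multiple of $n^{-1/2}$. Their product laws are within total variation $1/2$, and (3) gives the claim.

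(c) The function $Q(y)=\mathrm{AVaR}_\alpha[(y+w^\circ)^2]-16$ is convex, even and coercive, with $Q(0)<0$. Let $\pm y_\star$ be its zeros. The admissible interval for known $\theta$ has length $2y_\star$. A subgradient $\kappa>0$ at $y_\star$ gives $Q(y)\ge\kappa(|y|-y_\star)$ for all $y$.

Let $I_n$ have midpoint $c_n$ and length $\ell_n$. Choose $y=x+u$ to be its endpoint farthest from $-\theta$. Exchanging the infimum in the definition of AVaR with the expectation over the data gives
$$
0\ge\mathrm{AVaR}_\alpha[\phi(y+w)]\ge\mathbb EQ(y+\theta)\ge\kappa\big(\mathbb E\ell_n/2+\mathbb E|c_n+\theta|-y_\star\big).
$$
Hence $2y_\star-\mathbb E\ell_n\ge2\,\mathbb E|c_n+\theta|$.

The square root of the density of $w^\circ$ is Lipschitz and compactly supported. So the squared Hellinger distance between the laws for $\theta$ and $\theta'$ is $O(|\theta-\theta'|^2)$. If $|\theta-\theta'|$ is a sufficiently small multiple of $n^{-1/2}$, the product laws are within total variation $1/2$. Applying (3) to $-c_n$ completes the proof. ∎
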